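# Exact Limits of Covariate-Adjusted Clustering with Many Taxa and Dense Random Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet-multinomial mixture regression lets latent microbial communities differ in how they respond to covariates. We determine when such differences are enough to reveal the communities. We consider $n$ samples, $p$ taxa and $q$ independent Gaussian covariates, all with Gaussian random effects. The clusters share a baseline composition, and the baseline, dispersion and variance components are known. We assume $p\to\infty$, $p\le n^{2-\delta}$ and $q\asymp np$. We also assume that no small set of taxa dominates the baseline, that the total Dirichlet concentration is of order $p$, and that the depth is at least of order $p$ and at most polynomial in $p$. Covariates then far outnumber samples, and their effects cannot be estimated. We nevertheless obtain the exact limiting information about the labels, and the exact Bayes risk of co-clustering outside a countable set of signal strengths. Both depend on the sampling model through one explicit number $\lambda$. For two equally likely clusters, no method beats chance when $\lambda\le1$, and a spectral method that fits no regression does so when $\lambda>1$. The results also cover multi-response mixtures of linear regressions and other kernels with conditionally independent responses.

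**Keywords:** Clustering; Count data; Heterogeneity; Mixture of regressions; Phase transition.

## 1 Introduction

Microbiome profiles are often clustered with Dirichlet-multinomial mixtures (Holmes et al., 2012). Liu et al. (2025) added covariates to this model. Their Dirichlet-multinomial mixture regression (DMMR) follows Li et al. (2022) in splitting each effect into a common part and cluster-specific parts. One motivation is that heterogeneous effects may themselves create the communities, and in their simulations stronger covariate effects favor DMMR over methods that ignore covariates. Their theory concerns parameter estimation with fixed numbers of taxa and covariates. It does not address recovery of the clusters, and they name large dimensions as a direction for future work.

The basic question is therefore open: when do heterogeneous covariate effects make the clusters recoverable? It is most pressing when the covariates are host genotypes or other omics measurements, which are far more numerous than the samples and may all have small effects. Dahl et al. (2019) study a related subtyping problem in genetics.

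Existing high-dimensional theory for mixtures of regressions has two main branches. The first assumes sparse coefficients (Städler et al., 2010; Li et al., 2022). The second allows dense coefficients and gives exact asymptotics when $n$ is proportional to $q$. It includes results for mixed regression (Zhang et al., 2022; Tan and Venkataramanan, 2023) and for generalized linear and multi-index models (Barbier et al., 2019; Troiani et al., 2024; Kovačević et al., 2025; Krzakala et al., 2026). The number of linear predictors is fixed in this second branch, and its main target is the coefficients. In DMMR every taxon has its own predictor in every cluster, so this number grows.

In this work we show that a growing number of taxa makes clustering possible with a vanishing fraction of the samples needed to estimate the coefficients. For the random-effects model of Section 2, the difficulty is governed by
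$$
\lambda=\lim\ \omega^2\,\frac nq\sum_{j=1}^p r_j^2 .
$$
Here $\omega$ is the heterogeneous share of the effect variance, and $r_j\in[0,1]$ measures how well the count of taxon $j$ predicts its linear predictor. We compute the limiting mutual information and Bayes risk for any fixed number of clusters. For two equally likely clusters the threshold is exactly $\lambda=1$, and a polynomial-time method attains it. Thus $n$ of order $q/p$ is enough, without sparsity. To our knowledge, no threshold was previously known for mixtures of regressions in this regime, even with Gaussian responses.

Several ingredients are borrowed. Multiplying covariate similarity by response similarity goes back to Haseman and Elston (1972). Dicker (2014) and Kong and Valiant (2018) use such products to estimate signal strength with $n\ll q$. Our limits are those of the Gaussian matrix model solved by Deshpande et al. (2017) and Lelarge and Miolane (2019). Reductions to that model are known when matrix entries are observed through independent channels (Krzakala et al., 2016; Guionnet et al., 2022), and we use the Lindeberg method in the manner of Korada and Montanari (2011).

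In DMMR there are no independent pairwise observations, and the likelihood of the labels is an integral over all the coefficients. The new step is to reverse the regression. We show that, given the counts and the labels, the covariates are close to a Gaussian matrix with an explicit precision matrix that encodes the clusters.

Section 2 sets up the model. Section 3 gives the algorithm and the theorems, Section 4 draws consequences for study design, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Model Framework

### 2.1 Dirichlet-Multinomial Mixture Regression with Dense Effects

The labels $z_1,\dots,z_n\in\{1,\dots,K\}$ are i.i.d. with law $\pi$. The $n\times q$ covariate matrix $X$ has rows $x_i^{\mathsf T}$ and i.i.d. $N(0,1)$ entries. Cluster $k$ has the $q\times p$ coefficient matrix
$$
B^{[k]}=\Delta^{[0]}+\Delta^{[k]},\qquad \sum_{k=1}^K\Delta^{[k]}=0 .
$$
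The effects are independent across covariate–taxon pairs. For each pair, the common effect is $N(0,\tau_0^2/q)$. Independently, the $K$ cluster-specific effects are centered Gaussian, with variance $\tau^2/q$ and pairwise correlation $-1/(K-1)$. Labels, covariates and effects are mutually independent. Put
$$
v=\tau_0^2+\tau^2,\qquad \omega=\tau^2/v,\qquad h_i=v^{-1/2}B^{[z_i]\mathsf T}x_i\in\mathbb R^p .
$$

Given the $h_i$, the responses $m_i$ are independent with a sampling kernel $f(\cdot\mid h_i)$. In DMMR, $m_i$ is multinomial with $M$ reads and a probability vector drawn from $\mathrm{Dir}(\alpha_i/\theta)$, where
$$
\alpha_i=\operatorname{softmax}(\beta_0+\sqrt v\,h_i). \tag{1}
$$
Centering the coefficients across taxa, as the centered log-ratio link requires, leaves (1) unchanged. The baseline composition is $w=\operatorname{softmax}(\beta_0)$. It is the same in all clusters, so heterogeneous effects are the only source of information about the labels.

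We observe $X$ and $m=(m_1,\dots,m_n)$. The kernel and $\pi,\tau_0,\tau$ are known. The target is the co-clustering matrix $Z$, with $Z_{ii'}=1$ if $z_i=z_{i'}$ and $Z_{ii'}=-1/(K-1)$ otherwise. Let $H$ have rows $h_i^{\mathsf T}$, and write $\circ$ for the entrywise product. Given $(X,z)$, the columns of $H$ are i.i.d. $N(0,\Sigma)$, where
$$
\Sigma=\Omega\circ G,\qquad G=XX^{\mathsf T}/q,\qquad \Omega=(1-\omega)\mathbf 1\mathbf 1^{\mathsf T}+\omega Z . \tag{2}
$$

### 2.2 Taxon Scores and the Signal-to-Noise Ratio

We compare $f$ with a product of one-taxon kernels $f_j$. For a scalar $h\sim N(0,1)$ and $y\sim f_j(\cdot\mid h)$, define
$$
s_j(y)=\mathbb E(h\mid y),\qquad r_j=\mathbb E\,s_j(y)^2,\qquad \kappa=\sum_{j=1}^p r_j^2,\qquad \lambda_n=\frac{\omega^2n\kappa}{q}.
$$
Throughout, $c$ and $C$ denote positive constants that do not depend on $n,p,q$.

**Assumption 2.1 (Sampling).** For each $p$, the kernels $f$ and $\prod_jf_j$ are densities with respect to a common product measure, and $f,f_1,\dots,f_p$ are bounded. Moreover,
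$$
\mathbb E\,\mathrm{KL}\Big(f(\cdot\mid h_1)\,\Big\|\,\prod_{j}f_j(\cdot\mid h_{1j})\Big)\le C\log p,\qquad \kappa\ge cp .
$$

**Assumption 2.2 (Dimensions).** The quantities $K\ge2$, $\pi$, $\tau_0\ge0$ and $\tau>0$ are fixed. We have $p\to\infty$, $p\le n^{2-\delta}$ for a fixed $\delta>0$, and $\lambda_n\to\lambda\in(0,\infty)$.

Since $\kappa\le p$, the two assumptions give $q\asymp np$. The divergence condition is trivial for product kernels. For DMMR we take $f_j$ to be negative binomial:
$$
f_j(y\mid h)=\frac{\Gamma(b+y)}{\Gamma(b)\,y!}\,\frac{(M\theta)^y}{(1+M\theta)^{b+y}},\qquad b=\theta^{-1}w_je^{\sqrt v\,h-v/2}. \tag{3}
$$

**Proposition 2.3 (Dirichlet-multinomial sampling).** *Suppose that $v$ is fixed, $q\ge p\to\infty$, and*
$$
\sum_jw_j^2\le C/p,\qquad cp\le\theta^{-1}\le Cp,\qquad cp\le M\le p^C .
$$
*Then DMMR satisfies Assumption 2.1 with the kernels (3). Furthermore,*
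$$
\frac{v}{(\theta+1/M)/w_j+e^v-1}\le r_j\le v\,w_j\,\theta^{-1}\log(1+M\theta). \tag{4}
$$

### 2.3 A Gaussian Benchmark

Let $Y_\mu$ consist of the observations
$$
\sqrt{\mu/n}\,Z_{ii'}+\xi_{ii'},\qquad i<i', \tag{5}
$$
with independent $N(0,1)$ noise. Write $I_n(\mu)=I(z;Y_\mu)$ for their mutual information with the labels. The matrix $Z$ is the Gram matrix of i.i.d. vertices of a regular simplex. Hence the finite-rank theorem of Lelarge and Miolane (2019) shows that $\Psi(\mu)=\lim I_n(\mu)/n$ exists, and gives a finite-dimensional variational formula for it. The function $\Psi$ is concave.

For $K=2$ and $\pi=(1/2,1/2)$, $\Psi$ is differentiable and $4\Psi'(\mu)=1-\rho(\mu)^2$. Here $\rho(\mu)$ is the largest solution in $[0,1]$ of
$$
\rho=\mathbb E\tanh^2(\mu\rho+\sqrt{\mu\rho}\,\xi),\qquad \xi\sim N(0,1).
$$
It is positive exactly when $\mu>1$ (Deshpande et al., 2017; Lelarge and Miolane, 2019).

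## 3 Computation & Theoretical Guarantee

The following algorithm uses one-dimensional integrals, $O(n^2(p+q))$ arithmetic operations and one leading eigenvector.

1. Form the score matrix $S_{ij}=s_j(m_{ij})$. Let $T^0$ be $SS^{\mathsf T}$ with its diagonal set to zero.
2. Clip the entries of $T^0$ at $\pm\sqrt p\log p$. Then set to zero every row whose sum of squares exceeds $(1+1/\log p)n\kappa$, together with the matching column. Call the result $T$.
3. Return a unit eigenvector $\hat u$ for the largest eigenvalue of
$$
W=\sqrt{\frac q{n\kappa}}\;T\circ\Big(G-\frac{1-\omega}{q}\,T\Big).
$$

The subtracted term in $W$ is the adjustment for the common effects.

For data $\mathcal D$, define the Bayes risk of co-clustering by
$$
\operatorname{mmse}(\mathcal D)=\frac{2}{n(n-1)}\sum_{i<i'}\mathbb E\{Z_{ii'}-\mathbb E(Z_{ii'}\mid\mathcal D)\}^2 .
$$

**Theorem 3.1 (Information and Bayes risk).** *Under Assumptions 2.1 and 2.2,*
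$$
\frac1nI(z;m,X)\to\Psi(\lambda),\qquad \frac1nI(z;m)\to0,
$$
*and*
$$
4\Psi'(\lambda+)\le\liminf\operatorname{mmse}(m,X)\le\limsup\operatorname{mmse}(m,X)\le4\Psi'(\lambda-).
$$
*In particular, the Bayes risk converges to $4\Psi'(\lambda)$ for all but countably many $\lambda$.*

**Theorem 3.2 (Spectral recovery).** *Under Assumptions 2.1 and 2.2, suppose that $\pi$ is uniform and $\lambda_*=\lambda/(K-1)^2>1$. Then*
$$
\liminf\ \frac1n\,\mathbb E\,\hat u^{\mathsf T}Z\hat u\ \ge\ \frac{(1-\lambda_*^{-1/2})^2}{K-1}.
$$

**Corollary 3.3 (Sharp threshold).** *Under Assumptions 2.1 and 2.2, let $K=2$ and $\pi=(1/2,1/2)$, and code the labels as $\pm1$. Then $\operatorname{mmse}(m,X)\to1-\rho(\lambda)^2$. Moreover:*

- *(a) If $\lambda\le1$, every estimator $\hat z\in\{\pm1\}^n$ satisfies $\mathbb E|\langle\hat z,z\rangle|/n\to0$.*
- *(b) If $\lambda>1$, a randomized rounding $\hat z$ of $\hat u$ satisfies $\liminf\mathbb E|\langle\hat z,z\rangle|/n>0$.*
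- *(c) For every $\lambda$, the conclusion of (a) holds for estimators that use $m$ alone.*

By Proposition 2.3, all three results apply to the exact Dirichlet-multinomial likelihood under the conditions stated there.

## 4 Application to Study Design

**Clusters can be found when effects cannot be estimated.** The projection of $B^{[k]}$ orthogonal to the row space of $X$ has conditional mean zero given the data, even if $z$ and $H$ are revealed. Every estimator of $B^{[k]}$ therefore has mean squared error at least $1-n/q\to1$ times that of the zero estimator. Yet for two equally likely clusters, the co-clustering risk $1-\rho(\lambda)^2$ is arbitrarily small when $\lambda$ is large.

**The total number of reads is the relevant resource.** By (4),
$$
\kappa\le\sum_jr_j\le v\theta^{-1}\log(1+M\theta)\le vM .
$$
In the setting of Proposition 2.3 and Corollary 3.3, beating chance thus requires $\liminf nM/q>1/(\omega^2v)$. Conversely, when $M\asymp p$ we have $\kappa\asymp M$, and a sufficiently large constant value of $nM/q$ is enough. The study needs a constant number of reads per covariate in total. Since $r_j\le1$, additional depth cannot make up for $\omega^2np\le q$.

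**Mixtures of linear regressions.** Suppose that $m_i=B^{[z_i]\mathsf T}x_i+N(0,\sigma^2I_p)$ with fixed $\sigma>0$. Then $r_j=v/(v+\sigma^2)$ and
$$
\lambda_n=\frac{np}{q}\Big(\frac{\tau^2}{\tau_0^2+\tau^2+\sigma^2}\Big)^2 .
$$
Dense common effects cost exactly as much as the same amount of additional noise.

## 5 Discussion

We have found the exact point at which dense heterogeneous effects begin to reveal two balanced clusters, and the limiting Bayes risk beyond that point. Four limitations should be noted.

- The covariates and effects are independent and Gaussian. Correlated covariates are not covered.
- The clusters share their baseline and dispersion, whereas Liu et al. (2025) let both vary. Our negative results do not apply when baseline differences carry additional information.
- The algorithm uses the true baseline, dispersion and variance components. We have not analyzed a plug-in version.
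- We do not claim that the eigenvector attains the Bayes risk, or that its threshold is information-theoretically optimal for $K\ge3$. Exact recovery of all labels also remains open.

## Appendix A. Additional Details on the Dirichlet-Multinomial Kernel

*Proof of Proposition 2.3.* Put $A=1/\theta$, $g=\sum_jw_je^{\sqrt v h_{1j}-v/2}$ and $g_-=\min(g,1)$. Write $\mathrm{DM}(b)$ for the Dirichlet-multinomial law with $M$ reads and concentration vector $b$. The true kernel is $\mathrm{DM}(b)$ with $b=A\alpha_1$.

The kernels (3) have shapes $gb_j$. Under their product, the total count is negative binomial with shape $gA$, and given that the total is $M$ the counts follow $\mathrm{DM}(gb)$. Hence the divergence in Assumption 2.1 equals
$$
\varphi(gA)+\mathrm{KL}\{\mathrm{DM}(b)\,\|\,\mathrm{DM}(gb)\},
$$
where $e^{-\varphi(x)}$ is the probability in (3) at $y=M$ with shape $x$.

Let $\psi$ be the digamma function. It satisfies $0<\log x-\psi(x)<1/x$ and $0<\psi'(x)\le x^{-1}+x^{-2}$. Stirling's formula gives $\varphi(A)\le C\log p$. Also,
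$$
\varphi'(x)=\psi(x)-\psi(x+M)+\log(1+M/A),
$$
so $|\varphi'(A)|\le1/A$ and $\varphi''\le\psi'$. Taylor's theorem yields
$$
\varphi(gA)\le C\log p+|g-1|+\frac{(g-1)^2(A+1)}{2g_-^2}.
$$
Both Dirichlet-multinomial laws arise by normalizing independent gamma variables and then sampling. By data processing, their divergence is at most
$$
\sum_j\{\log\Gamma(gb_j)-\log\Gamma(b_j)-(g-1)b_j\psi(b_j)\}\le\frac{(g-1)^2(A+p)}{2g_-^2}.
$$

Given $x_1$, the $h_{1j}$ are i.i.d. $N(0,\nu)$ with $\nu=\|x_1\|^2/q$, and $g$ has mean $e^{v(\nu-1)/2}$. Each fixed exponential moment of $\nu$ is bounded for large $q$. Therefore
$$
\mathbb E(g-1)^4\le C\Big(\sum_jw_j^2\Big)^2+Cq^{-2}\le Cp^{-2}.
$$
Jensen's inequality gives $g^{-4}\le\sum_jw_je^{-4\sqrt vh_{1j}+2v}$, so $\mathbb Eg_-^{-4}\le C$. By Cauchy–Schwarz, the expected divergence is $O(\log p)$.

For (4), consider the one-taxon model. There
$$
\operatorname{Cov}(h,y)=\sqrt v\,Mw_j,\qquad \operatorname{Var}y=Mw_j(1+M\theta)+M^2w_j^2(e^v-1).
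$$
The lower bound is the inequality $r_j\ge\operatorname{Cov}(h,y)^2/\operatorname{Var}y$.

For the upper bound, $y$ is a sum of $N\sim\mathrm{Poisson}(\Lambda)$ logarithmic variables whose law does not depend on $h$, where $\Lambda=b\log(1+M\theta)$ and $b$ is the shape in (3). Gaussian integration by parts gives $\mathbb E(h\mid N)=\sqrt v\,\mathbb E(N-\Lambda\mid N)$. Thus $r_j\le v\,\mathbb E(N-\Lambda)^2=v\,\mathbb E\Lambda$, as claimed.

Finally, the taxa with $w_j\ge1/(2p)$ have total mass at least $1/2$. By Cauchy–Schwarz there are at least $cp$ of them. Each has $r_j\ge c$ by (4), so $\kappa\ge cp$. ∎

## Appendix B. Proofs

### B.1 Notation and Standard Results

We write $\|\cdot\|$ for the operator norm, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\gamma$ for a standard Gaussian law of any dimension. The symbol $\varepsilon$ denotes a deterministic quantity of order $O(p^{-c})$ and may change between lines. It absorbs powers of $\log p$. Assumption 2.2 gives $\sqrt p/n\le\varepsilon$. We use $q\asymp np$ and $\kappa\asymp p$ without comment.

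**(F1) Schur products.** Let $\Omega'$ be a correlation matrix and $D$ a symmetric matrix. The spectrum of $\Omega'\circ D$ lies between the extreme eigenvalues of $D$, and $|\langle\Omega',D\rangle|\le n\|D\|$. Entrywise products and averages of correlation matrices are correlation matrices. Both $Z$ and $\Omega$ are correlation matrices.

**(F2) Random matrices** (Vershynin, 2018; Rudelson and Vershynin, 2009). For each fixed $k$ and large $n$,
$$
\mathbb E\|G-I\|^k\le C_kp^{-k/2},\qquad \mathbb E\|G^{-1}\|^k\le C_k,\qquad \Pr(\|G-I\|>Cp^{-1/2})\le2e^{-n}.
$$
By (F1), the same bounds hold for $\Sigma$. Call a law on $n\times p$ matrices *regular* if its entries $u$ are independent and centered with $\mathbb Ee^{u^2/4}\le\sqrt2$. Under a regular law, $\mathbb Ee^{c\|U\|^2}\le e^{C(n+p)}$. Finally, for standard Gaussian $x$ and symmetric $D$ with $\|D\|\le1/4$,
$$
\mathbb E\exp(x^{\mathsf T}Dx-\operatorname{tr}D)\le\exp(2\|D\|_F^2). \tag{6}
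$$

**(F3) Entropy and coupling.** For any laws $P,Q$, we have $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$. If $Q$ is a product law on $N$ coordinates, then $P$ and $Q$ can be coupled so that on average at most $\{N\,\mathrm{KL}(P\|Q)/2\}^{1/2}$ coordinates differ (Marton, 1986).

**(F4) Gaussian inequalities** (Bakry et al., 2014). If $Q$ is Gaussian with precision matrix at least $I/2$, the logarithmic Sobolev and Talagrand inequalities give
$$
\mathrm{KL}(P\|Q)\le\mathbb E_P\|\nabla\log(dP/dQ)\|^2,\qquad \mathcal W_2^2(P,Q)\le4\,\mathrm{KL}(P\|Q),
$$
where $\mathcal W_2$ is the quadratic Wasserstein distance.

### B.2 The Similarity Matrix

**Lemma B.1.** *Let $U,U'$ be jointly distributed $n\times p$ matrices. Suppose that the law of each has divergence at most $Cn\log p$ from a regular law, and that on average they differ in at most $Cn\sqrt{p\log p}$ entries. Then*
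$$
\mathbb E\|UU^{\mathsf T}-U'U'^{\mathsf T}\|_F\le\varepsilon n\sqrt p .
$$

*Proof.* By (F2) and (F3), $\mathbb E\|U\|^2\le C(n\log p+p)$. An entry $u$ of a regular matrix satisfies
$$
\mathbb E\exp(u^2\mathbb 1\{u^2>8\log p\}/8)\le1+\sqrt2/p .
$$
So (F3) also gives $\mathbb E\sum_{i,j}U_{ij}^2\mathbb 1\{U_{ij}^2>8\log p\}\le Cn\log p$. The same two bounds hold for $U'$. Summing over the entries that differ,
$$
\mathbb E\|U-U'\|_F^2\le Cn\sqrt p\,(\log p)^{3/2}.
$$
Now use $\|UU^{\mathsf T}-U'U'^{\mathsf T}\|_F\le\|U-U'\|_F(\|U\|+\|U'\|)$ and Cauchy–Schwarz. The resulting bound is
$$
Cn\sqrt p\,\{p^{-1/4}(\log p)^{5/4}+p^{1/4}n^{-1/2}(\log p)^{3/4}\}\le\varepsilon n\sqrt p.\qquad∎
$$

**Lemma B.2.** *Let $\operatorname{off}(\cdot)$ set the diagonal of a matrix to zero. Then:*

- *(a) $\mathbb E\|\operatorname{off}\mathbb E(HH^{\mathsf T}\mid X,z,m)-T^0\|_F\le\varepsilon n\sqrt p$;*
- *(b) $\mathbb E\|T-T^0\|_F\le\varepsilon n\sqrt p$;*
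- *(c) $\mathbb E\|T\circ T-\kappa\mathbf 1\mathbf 1^{\mathsf T}\|\le\varepsilon np$.*

*Proof.* Let $P^\circ$ be the law of $(H,m)$ under which the $h_{ij}$ are i.i.d. $N(0,1)$ and the $m_{ij}$ are drawn independently from $f_j(\cdot\mid h_{ij})$. We have
$$
\mathrm{KL}\{N(0,\Sigma)^{\otimes p}\|\gamma\}\le pn\|\Sigma-I\|^2(1+\|\Sigma^{-1}\|^2), \tag{7}
$$
and by (F2) the right side has $L^2$ norm $O(n)$. Together with Assumption 2.1, this gives
$$
\mathbb E\,\mathrm{KL}(P_{H,m\mid X,z}\|P^\circ)\le Cn\log p .
$$
By convexity and the chain rule, the same bound holds for $\mathrm{KL}(P_H\|\gamma)$, for $\mathrm{KL}(P_m\|P^\circ_m)$, and for $\mathbb E\,\mathrm{KL}(P_{H\mid X,z,m}\|P^\circ_{H\mid m})$.

*Part (a).* The law $P^\circ_{H\mid m}$ is a product law. Conditionally on $(X,z,m)$, use (F3) to couple $H$ with $H^\circ\sim P^\circ_{H\mid m}$. The law of $H^\circ$ has divergence at most $\mathrm{KL}(P_m\|P_m^\circ)$ from $\gamma$, by data processing. Hence Lemma B.1 applies to $(H,H^\circ)$. The rows of $H^\circ$ are conditionally independent, with the rows of $S$ as their means. So $\operatorname{off}\mathbb E(H^\circ H^{\circ\mathsf T}\mid X,z,m)=T^0$, and (a) follows from Jensen's inequality.

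*Parts (b) and (c).* Use (F3) to couple $m$ with $m^\circ\sim P_m^\circ$, and let $S^\circ$ be the score matrix of $m^\circ$. Its law is regular by conditional Jensen. Lemma B.1 shows that $T^\circ=\operatorname{off}(S^\circ S^{\circ\mathsf T})$ satisfies
$$
\mathbb E\|T^0-T^\circ\|_F\le\varepsilon n\sqrt p. \tag{8}
$$
For $i\ne i'$ we have $\mathbb E(T_{ii'}^\circ)^2=\kappa$, and Bernstein's inequality gives
$$
\Pr(|T^\circ_{ii'}|>x\sqrt p)\le2\exp\{-c\min(x^2,x\sqrt p)\}. \tag{9}
$$

Let $D=\operatorname{off}(T^\circ\circ T^\circ-\kappa\mathbf 1\mathbf 1^{\mathsf T})$ and $J=\operatorname{diag}(r_1,\dots,r_p)$. Let $x,y$ denote rows 1 and 3 of $S^\circ$. Expanding the fourth moments of row 2 gives
$$
\mathbb E(D_{12}D_{23}\mid x,y)=(x^{\mathsf T}Jx-\kappa)(y^{\mathsf T}Jy-\kappa)+2(x^{\mathsf T}Jy)^2+\sum_jk_jx_j^2y_j^2,
$$
where the fourth cumulants $k_j$ are bounded. Each of the three terms has $L^2$ norm $O(p)$.

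In the expansion of $\mathbb E\operatorname{tr}D^4$, a cycle on four distinct indices contributes the second moment of this conditional expectation, which is $O(p^2)$. There are $O(n^3)$ other terms, each $O(p^4)$ by (9). Thus $\mathbb E\operatorname{tr}D^4\le C(n^4p^2+n^3p^4)$. Restoring the diagonal costs $\kappa$ in operator norm, so (c) holds with $T^\circ$ in place of $T$.

Let $T^{\rm cl}$ be the clipped version of $T^0$. Clipping is 1-Lipschitz, and clipping followed by squaring is $2\sqrt p\log p$-Lipschitz. By (9), the effect of clipping on $T^\circ$ and on $T^\circ\circ T^\circ$ is smaller than any negative power of $p$, on the respective Frobenius scales $n\sqrt p$ and $np$. With (8), this proves (b) and (c) for $T^{\rm cl}$.

Let $N$ be the number of rows removed in Step 2. Applying $T^{\rm cl}\circ T^{\rm cl}-\kappa\mathbf 1\mathbf 1^{\mathsf T}$ to the vector $\mathbf 1$ gives
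$$
\sqrt{N/n}\le\frac{\log p}{n\kappa}\,\|T^{\rm cl}\circ T^{\rm cl}-\kappa\mathbf 1\mathbf 1^{\mathsf T}\|,
$$
so $\mathbb E\sqrt{N/n}\le\varepsilon$. The removal changes at most $2nN$ entries, each of size at most $\sqrt p\log p$. It therefore preserves (b) and (c). ∎

### B.3 The Counts Alone

The next proof is a truncated second-moment calculation of a kind commonly used for Wishart matrices; see Brennan et al. (2021).

**Lemma B.3.** $I(z;m)\le\varepsilon n$.

*Proof.* We have $I(z;m)\le I(z;H)\le\mathbb E\,\mathrm{KL}(P_{H\mid z}\|\gamma)$. Fix $z$, and let $\mathcal A$ be the event $\|G-I\|\le\eta$, with $\eta=Cp^{-1/2}$ as in (F2).

By convexity, (7) and Cauchy–Schwarz, the complement of $\mathcal A$ contributes $O(ne^{-n/2})$ to the divergence. The contribution of $\mathcal A$ is at most the logarithm of the second moment of the conditional likelihood ratio. By Gaussian integration, this is
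$$
\log\mathbb E\{\det(I-EE')^{-p/2}\mid X,X'\in\mathcal A\},
$$
where $X'$ is an independent copy of $X$, $E=\Sigma-I$ and $E'=\Sigma'-I$.

Since $\|E\|,\|E'\|\le\eta$, the power series of the logarithm gives
$$
-\log\det(I-EE')\le\operatorname{tr}(EE')+n\eta^4 .
$$
The last term contributes $pn\eta^4/2=O(n/p)$.

Put $D=p\,\Omega\circ E/(2q)$. Then $(p/2)\operatorname{tr}(EE')$ is the sum of $x^{\mathsf T}Dx-\operatorname{tr}D$ over the $q$ columns $x$ of $X'$. Dropping the conditioning on $X'$ costs at most a factor of two. By (6), the exponential moment of this sum is at most
$$
\exp(2q\|D\|_F^2)\le\exp\{np^2\eta^2/(2q)\}=O(1).
$$
The total is $O(n/p+1)\le\varepsilon n$. ∎

### B.4 Reversing the Regression

Define
$$
F=F(z,m)=\Omega\circ T/q .
$$
Step 2 of the algorithm guarantees, for all $z$ and $m$,
$$
\|T\|_F\le Cn\sqrt p,\qquad \|F\|\le\|F\|_F\le Cp^{-1/2}. \tag{10}
$$

We also need noisy versions of the covariates. For $t\ge0$, put $a=e^{-2t}$ and $X_t=\sqrt a\,X+\sqrt{1-a}\,X'$, where $X'$ is an independent standard Gaussian matrix. Let $G_t=X_tX_t^{\mathsf T}/q$, and define
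$$
\zeta_t=\nabla\log\frac{dP_{X_t\mid z,m}}{d\gamma}(X_t).
$$

**Lemma B.4.** *Uniformly in $t\ge0$, $\ \mathbb E\|\zeta_t-aFX_t\|_F^2\le\varepsilon n$.*

*Proof.* First let $t=0$. The density of $X$ given $(z,m)$, relative to $\gamma$, is proportional to
$$
\mathcal L(X)=\int\prod_if(m_i\mid h_i)\,N(0,\Sigma)^{\otimes p}(dH).
$$
This function is bounded, and it is smooth and positive wherever $X$ has full rank. Differentiating the Gaussian density and using (2), we get
$$
\zeta_0=\frac1q(\Omega\circ V)X,\qquad V=\mathbb E(\Sigma^{-1}U\Sigma^{-1}\mid X,z,m),\qquad U=HH^{\mathsf T}-p\Sigma .
$$

Gaussian moment bounds and (F2) show that $\|U\|_F/(n\sqrt p)$ has bounded moments of every order. They also give
$$
\mathbb E\|\Sigma^{-1}U\Sigma^{-1}-U\|_F\le Cn,\qquad \mathbb E\|p\operatorname{off}\Sigma\|_F+\mathbb E\|\operatorname{diag}U\|_F\le C\sqrt{np}.
$$
Combine these bounds with Lemma B.2(a) and (b). The variable $\Theta=\|V-T\|_F/(n\sqrt p)$ then satisfies $\mathbb E\Theta\le\varepsilon$. It also has bounded moments of every order, by Jensen's inequality and (10). Consequently,
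$$
\mathbb E\|\zeta_0-FX\|_F^2\le\frac{n^2p}{q}\,\mathbb E(\Theta^2\|G\|)\le Cn\,(\mathbb E\Theta)^{1/2}\{\mathbb E(\Theta^3\|G\|^2)\}^{1/2}\le\varepsilon n .
$$
In particular, $\mathbb E\|\zeta_0\|_F^2=O(n)$. Almost every line parallel to a coordinate axis avoids the rank-deficient matrices. Thus $\zeta_0$ is also the weak gradient, as required in (F4) and below.

For $t>0$, the commutation and Tweedie identities for Gaussian smoothing read
$$
\zeta_t=\sqrt a\,\mathbb E(\zeta_0\mid X_t,z,m),\qquad \mathbb E(X\mid X_t,z,m)=\sqrt a\,X_t+\frac{1-a}{\sqrt a}\,\zeta_t .
$$
They imply
$$
\zeta_t-aFX_t=(1-a)F\zeta_t+\sqrt a\,\mathbb E(\zeta_0-FX\mid X_t,z,m).
$$
The first term has second moment $O(n/p)$ by (10), and the second has second moment at most $\varepsilon n$. ∎

Let $R_t$ be the following law of $(z,m,X_t)$. The labels and the responses are independent, with their true marginal laws. Given them, the columns of $X_t$ are i.i.d. $N(0,(I-aF)^{-1})$.

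**Lemma B.5.** *Uniformly in $t\ge0$, $\ \mathrm{KL}(P_{z,m,X_t}\|R_t)\le\varepsilon n$. Moreover, on an extended probability space,*
$$
G_t=\widetilde G+aF+\Xi,\qquad \mathbb E\|\Xi\|_F\le\varepsilon p^{-1/2}, \tag{11}
$$
*where $\widetilde G=\widetilde X\widetilde X^{\mathsf T}/q$ and $\widetilde X$ is a standard Gaussian matrix independent of $(z,m)$.*

*Proof.* The divergence equals $I(z;m)+\mathbb E\,\mathrm{KL}(P_{X_t\mid z,m}\|R_{t,X_t\mid z,m})$. The gradient of the conditional log likelihood ratio is $\zeta_t-aFX_t$. The first claim therefore follows from (F4) and Lemmas B.3 and B.4.

By (F4) again, conditionally on $(z,m)$ we can couple $X_t$ with $X^*=(I-aF)^{-1/2}\widetilde X$ so that $\mathbb E\|X_t-X^*\|_F^2\le\varepsilon n$. Here $\widetilde X$ is conditionally standard Gaussian, and hence independent of $(z,m)$. With $G^*=X^*X^{*\mathsf T}/q$,
$$
\mathbb E\|G_t-G^*\|_F\le q^{-1}\mathbb E\{\|X_t-X^*\|_F(\|X_t\|+\|X^*\|)\}\le\varepsilon p^{-1/2}.
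$$
Put $N=(I-aF)^{-1/2}-I$. Then $\|N\|_F=O(p^{-1/2})$ and $\|2N-aF\|_F=O(1/p)$. Finally,
$$
G^*-\widetilde G-aF=(2N-aF)+N(\widetilde G-I)+(\widetilde G-I)N+N\widetilde GN
$$
has expected Frobenius norm $O(1/p)$ by (F2). ∎

### B.5 Comparison with the Benchmark

Let $\xi$ be a symmetric matrix with zero diagonal and i.i.d. $N(0,1)$ entries above the diagonal.

**Lemma B.6.** *Let $\sigma$ range over a finite set, and let $b_\sigma$ be real numbers.*

*(a) Let $D_\sigma$ be symmetric matrices with zero diagonal and $\|D_\sigma\|_F\le L\le q/8$. Put $\Phi(G)=\log\sum_\sigma\exp(b_\sigma+\langle D_\sigma,G\rangle/2)$. Then*
$$
|\mathbb E\Phi(\widetilde G)-\mathbb E\Phi(\xi/\sqrt q)|\le CL^3/q^2 .
$$

*(b) If the covariance matrices of two centered Gaussian families $(g_\sigma)$ and $(g'_\sigma)$ differ entrywise by at most $d$, then*
$$
\Big|\mathbb E\log\sum_\sigma e^{b_\sigma+g_\sigma}-\mathbb E\log\sum_\sigma e^{b_\sigma+g'_\sigma}\Big|\le d .
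$$

*Proof.* (a) Off the diagonal, $\widetilde G$ is a sum of $q$ independent terms $xx^{\mathsf T}/q$. Likewise, $\xi/\sqrt q$ has the law of a sum of $q$ independent copies of $\xi/q$. We exchange the terms one at a time.

At each step, let $\mathbb G$ denote the average over $\sigma$ under the normalized exponential weights built from the other terms. The exchanged term adds $\log\mathbb G(e^{y})$ to $\Phi$, where $y_\sigma$ is either $x^{\mathsf T}D_\sigma x/(2q)$ or $\langle D_\sigma,\xi\rangle/(2q)$. Both families are centered and independent of $\mathbb G$, and they have the same covariance. So the expected first and second derivatives of $s\mapsto\log\mathbb G(e^{sy})$ at zero agree.

On $[0,1]$, the third derivative is a third cumulant under tilted weights. By Jensen's inequality, it is bounded in absolute value by $8\,\mathbb G(|y|^3e^{|y|})\,\mathbb G(e^{|y|})$. In both cases $\mathbb E\exp\{q|y_\sigma|/(2L)\}\le C$, using (6) in the first. Cauchy–Schwarz then bounds the expected third derivative by $C(L/q)^3$. Summing over the $q$ steps proves (a).

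(b) Take the families independent and interpolate along $\sqrt s\,g+\sqrt{1-s}\,g'$. By Gaussian integration by parts, the derivative in $s$ is half the difference of two averages of covariance differences. It is therefore at most $d$ in absolute value. ∎

**Lemma B.7.** *Fix $t,\mu\ge0$, and let $Y_\mu$ be an additional observation (5) with independent noise. Then*
$$
\frac1nI(z;m,X_t,Y_\mu)\to\Psi(a^2\lambda+\mu).
$$

*Proof.* Extend $R_t$ by giving $Y_\mu$ its true conditional law. This does not change the divergence in Lemma B.5. With $\mathcal D=(m,X_t,Y_\mu)$ and expectations taken under the true law,
$$
I(z;\mathcal D)=\mathbb E\log\frac{R_t(z\mid\mathcal D)}{\pi^{\otimes n}(z)}+\mathbb E\,\mathrm{KL}(P_{z\mid\mathcal D}\|R_{t,z\mid\mathcal D}).
$$
The last term lies in $[0,\varepsilon n]$ by the chain rule. The first term is $\mathbb E\mathcal F(\ell)$, where
$$
\mathcal F(\ell)=\ell(z)-\log\sum_{z'}\pi^{\otimes n}(z')e^{\ell(z')}
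$$
and $\ell$ is the log likelihood of the labels under $R_t$. Note that $|\mathcal F(\ell)-\mathcal F(\tilde\ell)|\le2\max|\ell-\tilde\ell|$.

Write $\Omega'$ and $F'$ for the matrices built from a candidate labeling $z'$, and $\ell_\mu$ for the log likelihood of $Y_\mu$. Up to a term free of $z'$,
$$
\begin{aligned}
\ell(z')&=\frac{aq}{2}\langle F',G_t\rangle+\frac q2\log\det(I-aF')+\ell_\mu(z')\\
&=\sum_{i<i'}\Big\{a\,\Omega'_{ii'}T_{ii'}(G_t)_{ii'}-\frac{a^2}{2q}\Omega_{ii'}'^2T_{ii'}^2\Big\}+\ell_\mu(z')+O(n/\sqrt p).
\end{aligned}
$$
The remainder is uniform, because $\operatorname{tr}F'=0$ and $q\|F'\|_F^3=O(n/\sqrt p)$. We now make three replacements. Each changes $\mathbb E\mathcal F(\ell)$ by at most $\varepsilon n$.

*First, replace $G_t$ by $\widetilde G+aF$.* We take the coupling (11) independent of the noise in $Y_\mu$. The change in $\ell$ is at most $\|T\|_F\|\Xi\|_F$, whose mean is at most $\varepsilon n$.

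*Second, replace $\widetilde G$ by $\xi/\sqrt q$.* Condition on $(z,m,Y_\mu)$ and apply Lemma B.6(a) with $D_{z'}=a\,\Omega'\circ T$ and $L=Cn\sqrt p$. The error is $O(n/\sqrt p)$. The term $\ell(z)$ is affine in this matrix, so its mean does not change. The log likelihood has now become
$$
\sum_{i<i'}\Big\{\frac{a}{\sqrt q}\,\Omega'_{ii'}T_{ii'}\xi_{ii'}+\frac{a^2}{q}\Big(\Omega'_{ii'}\Omega_{ii'}-\frac12\Omega_{ii'}'^2\Big)T_{ii'}^2\Big\}+\ell_\mu(z').
$$

*Third, replace each $T_{ii'}$ by $\sqrt\kappa$.* For any two labelings, (F1) gives
$$
\frac1q\Big|\sum_{i<i'}\Omega'_{ii'}\Omega''_{ii'}(T_{ii'}^2-\kappa)\Big|\le\frac n{2q}\big(\|T\circ T-\kappa\mathbf 1\mathbf 1^{\mathsf T}\|+\kappa\big).
$$
The right side has mean at most $\varepsilon n$ by Lemma B.2(c). It controls the change in both the deterministic part and the covariance of the Gaussian part, so Lemma B.6(b) applies.

The result is the exact log likelihood of $Y_\mu$ together with the observations $a\sqrt{\kappa/q}\,\Omega_{ii'}+\xi_{ii'}$. After subtracting a known constant, the latter are (5) with parameter $a^2\lambda_n$. Two independent observations of type (5) are equivalent to one with the sum of their parameters. Hence
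$$
I(z;\mathcal D)=I_n(a^2\lambda_n+\mu)+O(\varepsilon n).
$$
Finally, $I_n/n$ is $1/4$-Lipschitz by the I-MMSE identity (Guo et al., 2005), so we may replace $\lambda_n$ by $\lambda$. ∎

### B.6 Proof of Theorem 3.1

The two information limits are Lemma B.7 with $t=\mu=0$ and Lemma B.3.

*Lower bound on the risk.* The I-MMSE identity gives
$$
I(z;m,X,Y_\mu)-I(z;m,X)=\frac{n-1}4\int_0^\mu\operatorname{mmse}(m,X,Y_s)\,ds\le\frac{(n-1)\mu}{4}\operatorname{mmse}(m,X).
$$
Divide by $n\mu$, apply Lemma B.7, and let $\mu\downarrow0$. This gives the lower bound $4\Psi'(\lambda+)$.

*Upper bound on the risk.* By de Bruijn's identity, the relative entropy of $X_t$ with respect to $\gamma$ decreases at a rate equal to its relative Fisher information. Apply this once given $(z,m)$ and once given $m$. In the second case the score is $\mathbb E(\zeta_t\mid m,X_t)$. Subtracting the two identities gives
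$$
-\frac d{dt}I(z;m,X_t)=\mathbb E\|\zeta_t-\mathbb E(\zeta_t\mid m,X_t)\|_F^2 .
$$

Let $\bar Z=\mathbb E(Z\mid m,X_t)$ and $\bar F=\mathbb E(F\mid m,X_t)$, so that $F-\bar F=\omega(Z-\bar Z)\circ T/q$. By Lemma B.4, (10) and (F2), the right side equals
$$
a^2\,\mathbb E\|(F-\bar F)X_t\|_F^2+O(\varepsilon n)=\frac{a^2\omega^2}{q}\,\mathbb E\big\langle T\circ T,(Z-\bar Z)\circ(Z-\bar Z)\big\rangle+O(\varepsilon n).
$$
The matrices $Z\circ Z$, $Z\circ\bar Z$ and $\bar Z\circ\bar Z$ are correlation matrices. So (F1) and Lemma B.2(c) let us replace $T\circ T$ by $\kappa\mathbf 1\mathbf 1^{\mathsf T}$ at a cost of $\varepsilon n$. Uniformly in $t$, we obtain
$$
-\frac d{dt}I(z;m,X_t)=e^{-4t}\lambda_n(n-1)\operatorname{mmse}(m,X_t)+O(\varepsilon n).
$$
Adding noise cannot lower the Bayes risk, so $\operatorname{mmse}(m,X_t)\ge\operatorname{mmse}(m,X)$. Integrating over $[0,t]$ and applying Lemma B.7 gives
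$$
\frac{\lambda(1-e^{-4t})}{4}\,\limsup\operatorname{mmse}(m,X)\le\Psi(\lambda)-\Psi(e^{-4t}\lambda).
$$
Letting $t\downarrow0$ gives the upper bound $4\Psi'(\lambda-)$. ∎

### B.7 Proof of Theorem 3.2

Use (11) with $t=0$. By (F1), Lemma B.2(c) and the bound $|T_{ii'}|\le\sqrt p\log p$,
$$
W=N+\frac{\sqrt\lambda}{n}Z+\Xi',\qquad N=\sqrt{\frac q{n\kappa}}\,T\circ\widetilde G,\qquad \mathbb E\|\Xi'\|\to0. \tag{12}
$$
Put $N_1=T\circ\xi/\sqrt{n\kappa}$ and $N_2=\xi/\sqrt n$.

*Step 1: replacing $N$ by $N_1$.* Let $\mathcal U$ be a fixed set of at most $e^{Cn}$ vectors in the unit ball. With $\beta=\log p$, a maximum over $\mathcal U$ differs from $(\beta n)^{-1}\log\sum_{u}\exp(\beta n\,\cdot)$ by at most $C/\beta$. Condition on $(z,m)$ and apply Lemma B.6(a) with
$$
D_u=2\beta n\sqrt{q/(n\kappa)}\;T\circ uu^{\mathsf T},\qquad L=Cn\sqrt p\,(\log p)^2 .
$$
The resulting error is $CL^3/(q^2\beta n)=o(1)$. Hence
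$$
\mathbb E\max_{u\in\mathcal U}u^{\mathsf T}(N+\sqrt\lambda Z/n)u=\mathbb E\max_{u\in\mathcal U}u^{\mathsf T}(N_1+\sqrt\lambda Z/n)u+o(1). \tag{13}
$$
Adding a sign to the index, the same argument gives $\mathbb E\max_{\mathcal U}|u^{\mathsf T}Nu|\le\mathbb E\|N_1\|+o(1)$.

*Step 2: the norm of the noise.* We use Theorem 1.1 of Bandeira and van Handel (2016). For a symmetric matrix with independent $N(0,b_{ii'}^2)$ entries on and above the diagonal, and $0<\eta\le1/2$, it bounds the expected norm by
$$
(1+\eta)\Big\{2\max_i\Big(\sum_{i'}b_{ii'}^2\Big)^{1/2}+\frac{6\max|b_{ii'}|\sqrt{\log n}}{\sqrt{\log(1+\eta)}}\Big\}.
$$
For $N_1$, the row sums of variances are at most $1+1/\log p$, and $\max|b_{ii'}|\le C\log n/\sqrt n$. So $\mathbb E\|N_1\|\le2+o(1)$.

If $\mathcal U$ is an $\eta$-net of the sphere with $\eta<1/2$, then $\|N\|\le(1-2\eta)^{-1}\max_{\mathcal U}|u^{\mathsf T}Nu|$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives
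$$
\limsup\mathbb E\|N\|\le2. \tag{14}
$$

*Step 3: the top eigenvalue.* Fix $b>0$. Let $\mathcal U$ be an $\eta$-net of, and contained in, the set $\{u:\|u\|_2\le1,\ \|u\|_\infty\le b/\sqrt n\}$. For $u,u'\in\mathcal U$ we have $\|u\circ u'\|_2^2\le b^2/n$. So the covariances of the processes $u^{\mathsf T}N_1u$ and $u^{\mathsf T}N_2u$ differ by at most
$$
\frac{2b^2}{n^2\kappa}\big(\|T\circ T-\kappa\mathbf 1\mathbf 1^{\mathsf T}\|+\kappa\big),
$$
which has mean at most $b^2\varepsilon/n$. Lemma B.6(b), with the same smoothing, lets us replace $N_1$ by $N_2$ in (13). The additional error is at most $\beta b^2\varepsilon+C/\beta=o(1)$.

Define $\chi_i=\sqrt{K/\{2(K-1)\}}\,(\mathbb 1\{z_i=1\}-\mathbb 1\{z_i=2\})$. These are the coordinates of the simplex vertices along one unit direction, so $Z\succeq\chi\chi^{\mathsf T}$. Also $\|\chi\|_2^2/n\to1/(K-1)$.

Add an independent $N(0,2/n)$ diagonal to $N_2$. This changes it by $o(1)$ in expected norm and produces a Gaussian orthogonal ensemble matrix $N_3$. Since $\lambda_*>1$, the top eigenvalue of $N_3+\sqrt\lambda\,\chi\chi^{\mathsf T}/n$ converges to $\sqrt{\lambda_*}+1/\sqrt{\lambda_*}$ (Capitaine et al., 2009).

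By orthogonal invariance, the corresponding unit eigenvector $u$ is a multiple of $\chi$ plus a vector whose direction is uniform in $\chi^\perp$. Hence $\mathbb E\sum_iu_i^4\le C/n$. Its coordinates larger than $b/\sqrt n$ thus have expected squared mass at most $C/b^2$. Deleting them and moving to the nearest point of $\mathcal U$ lowers the expected quadratic form by at most $C(1/b+\eta)$.

Since $W$ has trace zero, $\lambda_{\max}(W)\ge u^{\mathsf T}Wu$ throughout the unit ball. Combine (12) and (13), and let $n\to\infty$, then $b\to\infty$ and $\eta\downarrow0$. This gives
$$
\liminf\mathbb E\lambda_{\max}(W)\ge\sqrt{\lambda_*}+1/\sqrt{\lambda_*}. \tag{15}
$$

*Step 4: conclusion.* By (12),
$$
\lambda_{\max}(W)\le\|N\|+\sqrt\lambda\,\hat u^{\mathsf T}Z\hat u/n+\|\Xi'\| .
$$
Together with (14) and (15), this yields
$$
\liminf\frac1n\mathbb E\,\hat u^{\mathsf T}Z\hat u\ge\frac{\sqrt{\lambda_*}+1/\sqrt{\lambda_*}-2}{\sqrt\lambda}=\frac{(1-\lambda_*^{-1/2})^2}{K-1}.\qquad∎
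$$

### B.8 Proof of Corollary 3.3

Here $Z=zz^{\mathsf T}$. The risk formula follows from Theorem 3.1 and Section 2.3.

(a) If $\lambda\le1$, the risk tends to one. So $\bar Z=\mathbb E(Z\mid m,X)$ satisfies $\mathbb E\|\bar Z\|_F^2=o(n^2)$. For any estimator,
$$
\mathbb E\langle\hat z,z\rangle^2=\mathbb E\,\hat z^{\mathsf T}\bar Z\hat z\le n\,\mathbb E\|\bar Z\|_F=o(n^2).
$$

(b) Put $d=(1-\lambda^{-1/2})^2$ and $b=2/d$. Since $|\langle\hat u,z\rangle|\le\sqrt n$, Theorem 3.2 gives $\liminf\mathbb E|\langle\hat u,z\rangle|/\sqrt n\ge d$. Draw independent signs $\hat z_i$ whose means are $\sqrt n\,\hat u_i/b$ clipped to $[-1,1]$. Clipping $\hat u$ at $b/\sqrt n$ changes $\langle\hat u,z\rangle/\sqrt n$ by at most $1/b$. Therefore
$$
\liminf\mathbb E|\langle\hat z,z\rangle|/n\ge(d-1/b)/b=d^2/4 .
$$

(c) If $\hat z$ were independent of $z$, we would have $\mathbb E\exp\{\langle\hat z,z\rangle^2/(4n)\}\le\sqrt2$. For an estimator based on $m$ alone, (F3) and Lemma B.3 therefore give
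$$
\mathbb E\langle\hat z,z\rangle^2/(4n)\le I(z;m)+\log\sqrt2=o(n).\qquad∎
$$
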